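\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\tCE}{\widetilde{\mathrm{CE}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\hh}{\hat{\mathbf{h}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Easier than Either Loss Alone: Dimension-free $1/n$ Rates\\ under the Mismatch between Accuracy and Negative Log-loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Classifiers are fitted with the negative log-loss and judged by their accuracy. The PACMAN bounds of Vera, Rey Vega and Piantanida connect the two with a remainder equal to an information measure divided by the sample size $n$. In large models, however, the information itself grows with $n$. We prove that a true $1/n$ rate is available in infinite dimension. For softmax models with bounded features in any Hilbert space, one pass of stochastic gradient descent on a modified loss returns a soft classifier with error probability at most $F(\CE(w))+O((1+\|w\|^2)\log(n)/n)$, simultaneously for all parameters $w$. Here $\CE(w)$ is the population cross-entropy and $F$ is the Feder--Merhav function, the best conversion of cross-entropy into error that is possible even with unlimited data. Nothing is assumed about the data distribution. In contrast, no learner beats $n^{-1/2}$ when log-loss is compared with log-loss, or accuracy with accuracy. We also show that the new rate is optimal up to the logarithm, that regularized cross-entropy minimization cannot beat $n^{-2/3}$, and that the rate fails in every Banach space whose type or cotype index differs from $2$.

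\medskip\noindent\emph{Keywords:} Generalization, Fast rates, Log-loss, Accuracy, Kernel methods.
\end{abstract}

\section{Introduction}

The quality of a probabilistic model is usually measured by its cross-entropy, while a classifier is measured by its error probability. A basic question is therefore the following. If a family contains a model with a given cross-entropy, what accuracy can be reached, and from how many examples?

The standard answer has two steps. One first learns a model of nearly minimal cross-entropy, and then converts the result with a comparison inequality \cite{zhang04,bartlett06,mao23}. For linear models of bounded norm and unrestricted dimension, the first step costs $n^{-1/2}$. Faster rates are known under a restriction on the dimension \cite{foster18}, on the optimal loss \cite{srebro10} or on the label noise \cite{tsybakov04}. They are also known if one accepts a lossy conversion \cite{hoeven20,sakaue24}.

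Vera, Rey Vega and Piantanida \cite{pacman} proposed to treat the two losses together. Their PACMAN analysis bounds the test error directly by the training cross-entropy, and they stress that its remainders scale as $n^{-1}$. This suggests that the mismatched problem could be statistically easier than the matched ones. Their bounds do not settle this. The numerators are information measures that may grow with $n$, and the cases in which they are computed, finite classes and regular parametric models, already admit the rate $n^{-1}$ for the log-loss.

We show that the mismatched problem is indeed easier. For kernel models the saving in sample size is quadratic.

\subsection{Our Contributions}
\begin{itemize}
\item We give a one-pass learner that attains the optimal conversion of cross-entropy into accuracy with a remainder of order $(1+\|w\|^2)\log(n/\delta)/n$ (Theorem \ref{thm:main}). The bound holds with probability $1-\delta$ for every distribution and every bounded kernel. To our knowledge, no earlier bound combines the optimal conversion with a dimension-free rate faster than $n^{-1/2}$.
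\item We prove that this rate is optimal up to the logarithm. We also prove $n^{-1/2}$ lower bounds for both matched problems and for comparison with the smallest \emph{training} cross-entropy (Theorem \ref{thm:lower}).
\item We show that the regularized cross-entropy minimizer misses the optimal rate by a polynomial factor, at every level of regularization (Theorem \ref{thm:erm}).
\item We show that the phenomenon depends on Hilbert geometry. It disappears for $\ell_1$-constrained models, and in a general Banach space it forces the type and cotype indices to equal $2$ (Theorem \ref{thm:banach}).
\end{itemize}

Section \ref{sec:setting} describes the setting and the closest known bounds. Section \ref{sec:analysis} defines the learner, Section \ref{sec:main} states and discusses the results, and Section \ref{sec:conclusion} concludes. The longer proofs are in the appendix.

\subsection{Notation and conventions}

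Logarithms are natural. For a probability vector $q$, its Shannon entropy is $H(q)$, and $q(J)=\sum_{j\in J}q_j$. Standard basis vectors are written $e_j$, and scalar functions act on vectors coordinatewise. We write $\sigma(t)=1/(1+e^{-t})$ and $t_+=\max\{t,0\}$. The letters $c,C$ in theorem statements denote positive absolute constants.

\section{Setting and Basics}\label{sec:setting}

\subsection{General Framework}

Let $\mathcal X$ be an input space and $\mathcal Y=\{1,\dots,K\}$. The training set $S=\{(x_t,y_t)\}_{t=1}^n$ is drawn i.i.d.\ from an arbitrary distribution $p$. A soft classifier $\h$ maps each input to a probability vector on $\mathcal Y$ and predicts by sampling from it. As in \cite{pacman}, put
\[
R_p(\h)=1-\E_p[(\h(x))_y],\qquad \CE_p(\h)=\E_p[-\log(\h(x))_y],\qquad \tCE_p(\h)=-\log(1-R_p(\h)).
\]
The empirical version of $\CE_p$ is $\CE_S$. The quantity $\tCE_p$ is the annealed risk of \cite{zhang06} for the log-loss.

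Let $\HH$ be a separable Hilbert space and $\phi:\mathcal X\times\mathcal Y\to\HH$ a measurable feature map with $\|\phi(x,y)\|\le1$. Define $\Phi_x:\mathbb R^K\to\HH$ by $\Phi_xv=\sum_jv_j\phi(x,j)$. Then $\|\Phi_xv\|\le\|v\|_1$ and $\|\Phi_x^*w\|_\infty\le\|w\|$. The reference models are
\[
(\h_w(x))_y=\frac{\exp\ip{w}{\phi(x,y)}}{\sum_j\exp\ip{w}{\phi(x,j)}},\qquad w\in\HH .
\]
They include multiclass logistic regression in any dimension and with any bounded kernel.

\subsection{The best conversion of cross-entropy into error}

For integers $i\ge1$ let
\[
F_i(t)=1-\frac1i+\lambda_i(t-\log i),\qquad \lambda_i=\frac1{i(i+1)\log(1+1/i)}\in\Big[\frac1{i+1},\frac1i\Big].
\]
The function $F=\min_iF_i$ is the increasing concave polygon through the points $(\log i,1-1/i)$. It satisfies $F(t)\le1-e^{-t}$, and $F(t)=t/(2\log2)$ on $[0,\log2]$.

Feder and Merhav \cite{feder94} showed that the Bayes error is at most $F$ of the conditional entropy. Equality holds when $x$ takes two values and the label is uniform on $i$ classes for one of them and on $i+1$ classes for the other. With orthonormal features, $\CE_p(\h_w)$ approaches the conditional entropy in this example. Hence $F$ cannot be replaced in our bounds by a smaller continuous function on $[0,\log K]$, whatever the sample size.

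\subsection{Some known bounds}

Three results are closest to ours.

\begin{theorem}[\cite{pacman}]\label{thm:pacman}
Every learner with output $\hh$ satisfies $\E[\tCE_p(\hh)-\CE_S(\hh)]\le I(S;\hh)/n$, where $I$ is the mutual information.
\end{theorem}

For a finite class $\mathcal H$, the empirical minimizer therefore satisfies $\E\,\tCE_p(\hh)\le\min_{\mathcal H}\CE_p+\log|\mathcal H|/n$. We seek such an oracle inequality in infinite dimension.

\begin{theorem}[\cite{srebro10}]
Given $B$ and $\bar L\ge\inf_{\|w\|\le B}\CE_p(\h_w)$, there is a learner with $\E\,\CE_p(\hh)\le\bar L+C\big(B\sqrt{\bar L/n}+B^2/n\big)$.
\end{theorem}

This bound is dimension-free, but its rate is $n^{-1/2}$ unless the optimal cross-entropy vanishes.

\begin{theorem}[\cite{sakaue24}, improving \cite{hoeven20}]
For multiclass linear scores $Wx$ with $\|x\|\le1$, there is a learner with $\E R_p(\hh)\le\CE_p(\h_W)/\log2+C\|W\|_{\mathrm F}^2/n$.
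\end{theorem}

This follows from an online mistake bound that exploits the gap between the two losses. The rate is fast, but the conversion is lossy. For two classes the leading term is twice the optimal one, and it is worse than random guessing once $\CE_p(\h_W)>\frac12\log2$. Those arguments need a positive gap, whereas the optimal conversion $F$ leaves none.

\section{Analysis of the Mismatch}\label{sec:analysis}

\subsection{Definitions}

The learner receives a confidence level $\delta\in(0,1]$ and an integer $2\le k\le K$. It will compete with all models whose perplexity $e^{\CE_p}$ is at most $k$. Set
\begin{equation}\label{eq:constants}
\rho=\frac1{1200k^2},\quad \gamma=\frac{\rho^2}{500},\quad \varepsilon=\frac\gamma{500},\quad L=\log\frac{Kn}\delta,\quad \eta=\frac{\varepsilon^2}{100L},\quad \mu=\frac{1000}{\eta n}.
\end{equation}
Thus $\mu=Ck^8\log(Kn/\delta)/n$. These values are chosen to keep the proof short and are far from practical.

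Define a generalized entropy $G(q)=\sum_jG_0(q_j)$, and its link $\Lambda=\frac12-G_0'$, by
\[
G_0(t)=\begin{cases}\frac t2(1-t),&t\ge\rho,\\[2pt] \frac t2\big(1-\rho+\rho\log\frac\rho t\big),&t\le\rho,\end{cases}
\qquad
\Lambda(t)=\begin{cases}t,&t\ge\rho,\\[2pt] \rho+\frac\rho2\log\frac t\rho,&t\le\rho.\end{cases}
\]
For scores $f\in\mathbb R^K$ the training loss is
\[
\ell(f,y)=\max_q\{\ip{q-e_y}{f}+G(q)\},
\]
where $q$ ranges over probability vectors. The maximizer $\tau(f)$ is the positive probability vector for which $\Lambda(\tau(f))-f$ has equal coordinates. The loss is convex and nonnegative, with gradient $\tau(f)-e_y$. It is a Fenchel--Young loss \cite{blondel20}, and $\tau$ is the sparsemax map \cite{martins16} with an exponential tail added below level $\rho$.

Let $g(f)$ be the Euclidean projection of $2f$ onto the probability simplex. Starting from $w_1=0$, the learner computes
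\begin{equation}\label{eq:alg}
w_{t+1}=\frac{w_t-\eta\,\Phi_{x_t}\big(\tau(\Phi_{x_t}^*w_t)-e_{y_t}\big)}{1+\eta\mu},\qquad \hh(x)=\frac1n\sum_{t=1}^ng(\Phi_x^*w_t).
\end{equation}
It uses only kernel evaluations and needs no bound on the norm of the competitor. For two classes, $g$ is a randomized rounding of a regression function, in the spirit of \cite{blum94}. In general its error is a truncation of the polyhedral loss of \cite{fathony16}.

\subsection{Relation with the usual bias--variance trade-off}

The step size $\eta$ is almost constant, so the scores $\Phi_x^*w_t$ carry noise that hardly decreases with $n$. The log-loss is strictly convex and charges for this noise. Accuracy is linear in the prediction, so centered noise is free as long as both the training dynamics and the decoder respond to it linearly.

The conversion $F$ is tight only at distributions that are uniform on a subset of labels. Near those points, $\tau$ and $g$ are affine apart from the exponential tail. Everywhere else the conversion has slack, and the slack can pay for the nonlinear effects of small noise.

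To make this precise we write $w_t=w^*+u_t+D_t$, where $w^*$ is a regularized population minimizer and $u_t$ follows a linear recursion. Such comparisons are classical in stochastic approximation \cite{polyak92,bach13}. What is specific here is that $\|u_t\|$ may be very large and its variance is never charged. We only need $u_t$ to be small in each fixed direction, and we control $D_t$ by the slack.

\section{Fast Rates under the Mismatch: Main Results}\label{sec:main}

\subsection{A dimension-free oracle inequality}

\begin{theorem}\label{thm:main}
For every distribution $p$, with probability at least $1-\delta$, the classifier \eqref{eq:alg} satisfies
\[
R_p(\hh)\le F\big(\CE_p(\h_w)\big)+\mu\Big(3+\frac{\|w\|^2}2\Big),\qquad \mu=\frac{Ck^8\log(Kn/\delta)}n,
\]
simultaneously for all $w\in\HH$ with $\CE_p(\h_w)\le\log k$.
\end{theorem}

The proof occupies Appendices \ref{app:point}--\ref{app:main}. For $k=K$ the restriction on $w$ can be dropped, because $\CE_p(\h_0)=\log K$ and $F$ is increasing. For smaller $k$, the number of classes enters only through a logarithm. In the variables of \cite{pacman} the theorem reads as follows.

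\begin{corollary}
On the same event, if $\CE_p(\h_w)\le\log k$ and $k\mu(6+\|w\|^2)\le1$, then
\[
\tCE_p(\hh)\le\CE_p(\h_w)+k\mu\,(6+\|w\|^2).
\]
\end{corollary}
\begin{proof}
Let $r=\mu(3+\|w\|^2/2)$. Since $F(t)\le1-e^{-t}$, we have $1-R_p(\hh)\ge e^{-\CE_p(\h_w)}(1-kr)$. Now use $-\log(1-t)\le2t$ for $0\le t\le1/2$.
\end{proof}

\begin{example}[Weak signals]
Let $K=2$, and suppose that some $w$ with $\|w\|\le B$, where $B\ge1$, has cross-entropy $\log2-\Gamma$. Up to logarithmic factors, $B^2/\Gamma$ examples suffice to reach accuracy $(1+\Gamma)/2$. By Theorem \ref{thm:lower}(b) below, guaranteeing excess cross-entropy less than $\Gamma$ takes order $B^2/\Gamma^2$ examples for small $\Gamma$. A related effect, in which a predictor with poor squared error remains useful under a linear payoff, is studied in \cite{kelly24} for an asymptotic random-matrix model.
\end{example}

\begin{example}[Smooth logits]
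Let $K=2$, and let $\HH$ be the Sobolev space of order $s>d/2$ on $[0,1]^d$, whose kernel is bounded. Over a ball of $\HH$, the minimax excess cross-entropy is of order $n^{-2s/(2s+d)}$ already for well-specified labels and uniform inputs \cite{yang99}. Theorem \ref{thm:main} gives the rate $\log(n)/n$ for all such $s$ and $d$, and for all distributions.
\end{example}

\subsection{Optimality, and comparison with the matched problems}

For the lower bounds we take labels $y=\pm1$, inputs in the unit ball of $\ell_2$, and $\phi(x,y)=yx/2$. Then $(\h_w(x))_y=\sigma(y\ip wx)$. Define
\[
\mathcal E_p(\hh,B)=R_p(\hh)-\inf_{\|w\|\le B}\big(1-e^{-\CE_p(\h_w)}\big).
\]
This is the benchmark of \cite{pacman}. It is easier to meet than the one given by $F$, so lower bounds on $\mathcal E_p$ apply to both.

\begin{theorem}\label{thm:lower}
Let $1\le B^2\le n$. For every learner that outputs a soft classifier, each of the following holds for some $p$. All infima are over $\|w\|\le B$.
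\begin{enumerate}
\item[(a)] $\E\,\mathcal E_p(\hh,B)\ge cB^2/n$.
\item[(b)] $\E\,\CE_p(\hh)-\inf\CE_p(\h_w)\ge cB/\sqrt n$.
\item[(c)] $\E R_p(\hh)-\inf R_p(\h_w)\ge cB/\sqrt n$.
\item[(d)] $\tCE_p(\hh)-\inf\CE_S(\h_w)\ge cB/\sqrt n$ with probability at least $0.99$.
\end{enumerate}
\end{theorem}

The proof uses standard hypercube constructions and is given in Appendix \ref{app:lower}. By (a) and Theorem \ref{thm:main} with $\delta=1/n$, the minimax value of $\E\,\mathcal E_p$ lies between $cB^2/n$ and $CB^2\log(2n)/n$. By (b) and (c), both matched problems are quadratically harder.

Part (d) shows that Theorem \ref{thm:main} cannot be obtained by applying a bound such as Theorem \ref{thm:pacman} to the empirical minimizer. In the example used for (d), every online learner also errs with probability $1/2$ in each round. So the theorem has no online counterpart either.

\subsection{Learners that minimize the cross-entropy}

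Since the benchmark is a cross-entropy, it is natural to train with the log-loss. For $\kappa>0$ let
\[
\hat w_\kappa=\arg\min_w\Big\{n\,\CE_S(\h_w)+\frac\kappa2\|w\|^2\Big\}.
\]

\begin{theorem}\label{thm:erm}
For all sufficiently large $n$ and every $\kappa>0$, there is a distribution $p$ with $\E\,\mathcal E_p(\h_{\hat w_\kappa},1)\ge c\,n^{-2/3}$.
\end{theorem}

The proof is in Appendix \ref{app:erm}. Large $\kappa$ shrinks weak signals too much. For small $\kappa$, each example influences its own residual, and the resulting bias can push the accuracy below chance. A single pass removes this self-influence. Constant-step stochastic gradient descent on a non-quadratic loss has a bias of its own \cite{dieuleveut20}, which is why we also change the loss.

\subsection{About the role of Hilbert geometry}

Now let $X$ be an infinite-dimensional Banach space. Let the inputs lie in its unit ball, and let $w$ range over the unit ball of $X^*$. Write $\mathcal E_n(X)$ for the minimax value of $\E\,\mathcal E_p(\hh,1)$.

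\begin{theorem}\label{thm:banach}
Suppose that $X$ contains $2$-isomorphic copies of $\ell_r^N$ for all $N$. Then, for all sufficiently large $n$,
\[
\mathcal E_n(X)\ge\begin{cases}c\,n^{-(r-1)},&1\le r<2,\\ c\,n^{-1/2-1/r},&2<r\le\infty.\end{cases}
\]
Consequently, if $\mathcal E_n(X)\le n^{-1+o(1)}$, then $X$ has type $r$ for every $r<2$ and cotype $r$ for every $r>2$.
\end{theorem}

The proof is in Appendix \ref{app:banach}. The case $r=\infty$ is logistic regression with bounded features and an $\ell_1$ constraint. Our hard instance has polynomial dimension, so its Rademacher complexity is $O(\sqrt{\log(n)/n})$, almost the same as that of a Hilbert ball. Yet its rate under the mismatch is no better than $n^{-1/2}$. Rademacher complexity therefore does not determine the rate.

\section{Conclusion}\label{sec:conclusion}

For kernel softmax models, the best accuracy that a given cross-entropy can guarantee is attainable at the rate $1/n$, up to a logarithm, for every distribution. Neither loss admits this rate on its own. The $n^{-1}$ scaling emphasized in \cite{pacman} thus extends to infinite dimension, provided that the comparison is with the population cross-entropy and the learner is chosen accordingly.

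We do not know whether the factor $\log n$ is necessary, and we have not optimized the power of $k$. Theorem \ref{thm:erm} does not cover a data-dependent choice of $\kappa$, and Theorem \ref{thm:banach} gives only a necessary condition.

\begin{thebibliography}{99}\small
\bibitem{bach13} F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. \emph{NeurIPS}, 2013.
\bibitem{bartlett06} P. Bartlett, M. Jordan and J. McAuliffe. Convexity, classification, and risk bounds. \emph{J. Amer. Statist. Assoc.} 101, 2006.
\bibitem{blondel20} M. Blondel, A. Martins and V. Niculae. Learning with Fenchel--Young losses. \emph{J. Mach. Learn. Res.} 21, 2020.
\bibitem{blum94} A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. \emph{STOC}, 1994.
\bibitem{dieuleveut20} A. Dieuleveut, A. Durmus and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. \emph{Ann. Statist.} 48, 2020.
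\bibitem{fathony16} R. Fathony, A. Liu, K. Asif and B. Ziebart. Adversarial multiclass classification: a risk minimization perspective. \emph{NeurIPS}, 2016.
\bibitem{feder94} M. Feder and N. Merhav. Relations between entropy and error probability. \emph{IEEE Trans. Inform. Theory} 40, 1994.
\bibitem{foster18} D. Foster, S. Kale, H. Luo, M. Mohri and K. Sridharan. Logistic regression: the importance of being improper. \emph{COLT}, 2018.
\bibitem{freedman75} D. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.} 3, 1975.
\bibitem{harremoes01} P. Harremo\"es and F. Tops\o e. Inequalities between entropy and index of coincidence derived from information diagrams. \emph{IEEE Trans. Inform. Theory} 47, 2001.
\bibitem{hoeven20} D. van der Hoeven. Exploiting the surrogate gap in online multiclass classification. \emph{NeurIPS}, 2020. arXiv:2007.12618.
\bibitem{kelly24} B. Kelly, S. Malamud and K. Zhou. The virtue of complexity in return prediction. \emph{J. Finance} 79, 2024.
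\bibitem{mao23} A. Mao, M. Mohri and Y. Zhong. Cross-entropy loss functions: theoretical analysis and applications. \emph{ICML}, 2023.
\bibitem{martins16} A. Martins and R. Astudillo. From softmax to sparsemax: a sparse model of attention and multi-label classification. \emph{ICML}, 2016.
\bibitem{maurey76} B. Maurey and G. Pisier. S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach. \emph{Studia Math.} 58, 1976.
\bibitem{polyak92} B. Polyak and A. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.} 30, 1992.
\bibitem{sakaue24} S. Sakaue, H. Bao, T. Tsuchiya and T. Oki. Online structured prediction with Fenchel--Young losses and improved surrogate regret for online multiclass classification with logistic loss. \emph{COLT}, 2024. arXiv:2402.08180.
\bibitem{srebro10} N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. \emph{NeurIPS}, 2010.
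\bibitem{tsybakov04} A. Tsybakov. Optimal aggregation of classifiers in statistical learning. \emph{Ann. Statist.} 32, 2004.
\bibitem{pacman} M. Vera, L. Rey Vega and P. Piantanida. PACMAN: PAC-style bounds accounting for the mismatch between accuracy and negative log-loss. arXiv:2112.05547, 2021.
\bibitem{yang99} Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27, 1999.
\bibitem{zhang04} T. Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. \emph{Ann. Statist.} 32, 2004.
\bibitem{zhang06} T. Zhang. Information-theoretic upper and lower bounds for statistical estimation. \emph{IEEE Trans. Inform. Theory} 52, 2006.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Two deterministic inequalities}\label{app:point}

We use the following theorem of Harremo\"es and Tops\o e \cite{harremoes01}. For every probability vector $q$ and every integer $i\ge1$,
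\begin{equation}\label{eq:HT}
\lambda_iH(q)+\|q\|_2^2\ge c_i:=\frac1i+\lambda_i\log i .
\end{equation}
Let $\theta(q)=\sum_{j:\,q_j<8\rho}q_j$ be the mass of the small coordinates of $q$.

\begin{lemma}\label{lem:entropy}
For $1\le i<k$ and every probability vector $q$, we have $2G(q)+\theta(q)/k\le F_i(H(q))$.
\end{lemma}
\begin{proof}
Let $J=\{j:q_j<8\rho\}$ and $\theta=\theta(q)$. Applying \eqref{eq:HT} to $q$ conditioned on $J^c$ gives
\[
\lambda_i\sum_{j\notin J}q_j\log\frac1{q_j}+\|q\|_2^2\ge(1-\theta)^2c_i\ge(1-2\theta)c_i ,
\]
which also holds trivially if $\theta=1$. Next, $\log\frac1{8\rho}\ge5+2\log k\ge1+2c_i/\lambda_i$. Adding the terms with $j\in J$, we obtain
\[
\lambda_iH(q)+\|q\|_2^2\ge c_i+\lambda_i\theta+\lambda_i\sum_{j\in J}q_j\log\frac{8\rho}{q_j}.
\]
The definition of $G$ gives $2G(q)\le1-\|q\|_2^2+\rho\sum_{j\in J}q_j\log(8\rho/q_j)$. The lemma follows because $F_i(t)=1-c_i+\lambda_it$ and $\lambda_i\ge1/k\ge\rho$.
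\end{proof}

For the second inequality, fix $y\in\mathcal Y$ and $f^*,f,\omega\in\mathbb R^K$ with $\|\omega\|_\infty\le\varepsilon$. Put $q=\tau(f^*)$, $\tau=\tau(f)$ and $T=\{j:q_j\ge2\rho\}$, so that $|T|\le1/(2\rho)$.

Let $\bar v$ be the average of a vector $v$ over $T$, with $\bar v=0$ if $T$ is empty. Let $P$ be the orthogonal projection given by $(Pv)_j=v_j-\bar v$ for $j\in T$ and $(Pv)_j=0$ otherwise. Note that $\|Pv\|_1\le2\|v\|_1$. Define
\begin{gather*}
q'=q+P\omega,\qquad \Delta=\tau-q',\qquad \beta_j=\Delta_j\big(\Lambda(\tau_j)-\Lambda(q'_j)\big),\qquad \beta=\sum_j\beta_j,\\
a=-Pq,\qquad \nu=q(T^c)+\mathbf 1\{y\notin T\}.
\end{gather*}
Since $\|P\omega\|_\infty\le2\varepsilon\le\rho$, the vector $q'$ is a positive probability vector and $\Lambda(q')=\Lambda(q)+P\omega$.

\begin{lemma}\label{lem:point}
With this notation:
\begin{enumerate}
\item[(i)] $\|\Delta\|_2^2\le2\beta$ and $\|\Delta\|_1^2\le2\beta/\rho$;
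\item[(ii)] $\ip{\Delta}{f-f^*-\omega}\ge\beta/2-2\varepsilon\nu$;
\item[(iii)] $\frac12(1-g(f)_y)\le\ip{q-e_y}{f}+G(q)+\frac{\theta(q)}{2k}+\ip a\omega+7\beta-\gamma(\nu+\|a\|_2^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\Lambda'(t)\ge\max\{\frac12,\frac\rho{2t}\}$. The first bound follows at once. Also $\beta\ge\frac\rho2\sum_j\Delta_j\log(\tau_j/q_j')$, so Pinsker's inequality, used in both directions, gives the second.

(ii) The coordinates of $\Delta$ sum to zero. Hence
\[
\ip{\Delta}{f-f^*-\omega}=\beta+\ip{\Delta}{P\omega-\omega}=\beta+\sum_{j\notin T}\Delta_j(\bar\omega-\omega_j)\ge\beta-2\varepsilon\sum_{j\notin T}|\Delta_j|.
\]
Let $j\notin T$, so that $q_j'=q_j$. If $|\Lambda(\tau_j)-\Lambda(q_j)|\ge4\varepsilon$, then $2\varepsilon|\Delta_j|\le\beta_j/2$. Otherwise $|\log(\tau_j/q_j)|\le8\varepsilon/\rho\le\log2$, so $|\Delta_j|\le q_j$. Summing proves (ii).

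(iii) The projection onto the simplex has the form $g(f)_j=(2f_j-\vartheta)_+$. Let $U$ be its support and $\pi$ the uniform distribution on $U$. Then $\vartheta=2\ip\pi f-1/|U|$, and so
\[
\tfrac12(1-g(f)_y)=\psi-(\psi-\tfrac12)_+,\qquad \psi=\ip{\pi-e_y}{f}+\tfrac12\big(1-\tfrac1{|U|}\big).
\]
Define $d(v,t)=\int_t^v(\Lambda(z)-\Lambda(t))\,dz$, and extend $d$ to vectors by summing over coordinates. It satisfies
\[
\tfrac14(v-t)^2\le d(v,t)\le(v-t)(\Lambda(v)-\Lambda(t)),
\]
and it equals $\frac12(v-t)^2$ when $v,t\ge\rho$. In particular, $d(q_j,\tau_j)\le\beta_j$ for $j\notin T$.

The sum $\ip vf+G(v)+d(v,\tau)$ is the same for all probability vectors $v$. Moreover $G(\pi)\ge\frac12(1-1/|U|)$, because $G_0(t)\ge\frac t2(1-t)$. Thus
\[
\psi\le\ip{q-e_y}f+G(q)+d(q,\tau)-d(\pi,\tau).
\]
Writing $\theta=\theta(q)$, it remains to show that
\begin{equation}\label{eq:goal}
d(q,\tau)-d(\pi,\tau)-(\psi-\tfrac12)_+\le\frac\theta{2k}+\ip a\omega+7\beta-\gamma(\nu+\|a\|_2^2).
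\end{equation}

\emph{Case 1: $\beta+d(\pi,\tau)+\theta/(2k)\ge5\gamma$.} Let $j\in T$. If $|\Delta_j|\ge2\varepsilon$, then $|\tau_j-q_j|\le2|\Delta_j|$ and $|\Lambda(\tau_j)-\Lambda(q_j)|\le3|\Lambda(\tau_j)-\Lambda(q_j')|$, so $d(q_j,\tau_j)\le6\beta_j$. Otherwise $|\tau_j-q_j|\le4\varepsilon$ and $\tau_j\ge\rho$, so $d(q_j,\tau_j)\le8\varepsilon^2$. Hence $d(q,\tau)\le6\beta+4\varepsilon^2/\rho$. Since $|\ip a\omega|\le2\varepsilon$ and $\nu+\|a\|_2^2\le3$,
\[
d(q,\tau)-\ip a\omega+\gamma(\nu+\|a\|_2^2)\le6\beta+5\gamma\le7\beta+d(\pi,\tau)+\frac\theta{2k}.
\]
This implies \eqref{eq:goal}.

\emph{Case 2: $\beta+d(\pi,\tau)+\theta/(2k)<5\gamma=\rho^2/100$.} Here $\|\tau-\pi\|_\infty\le\rho/5$ and $\|\tau-q\|_\infty\le\sqrt{2\beta}+2\varepsilon\le\rho/5$. Since $\theta<1$, some $q_j$ is at least $8\rho$, and therefore $1/|U|\ge7\rho$. It follows that $q_j,\tau_j\ge6\rho$ on $U$ and $q_j,\tau_j\le\rho$ off $U$. In particular $T=U$.

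Put $b_j=\pi_j-q_j$ on $T$ and $b_j=0$ elsewhere, so that $Pb=a$. For $j\in T$ we have $\beta_j=\Delta_j^2$ and
\[
d(q_j,\tau_j)-d(\pi_j,\tau_j)=b_j\big((P\omega)_j+\Delta_j\big)-\tfrac12b_j^2\le b_j(P\omega)_j+\beta_j-\tfrac14b_j^2 .
\]
For $j\notin T$ the left side is at most $\beta_j$. Hence $d(q,\tau)-d(\pi,\tau)\le\ip a\omega+\beta-\frac14\|a\|_2^2$. Also $\theta/(2k)\ge\gamma\,q(T^c)$. Finally, if $y\notin T$, then
\[
\psi-\frac12=\ip{\pi-e_y}{\Lambda(\tau)}-\frac1{2|U|}\ge\frac1{2|U|}-\frac\rho5-\rho\ge\gamma .
\]
These three estimates give \eqref{eq:goal}.
\end{proof}

\subsection{The linear noise process}\label{app:noise}

Let $w^*$ minimize $\E_p\,\ell(\Phi_x^*w,y)+\frac\mu2\|w\|^2$. Define $q(x)$, $P_x$, $a(x)$ and $\nu(x,y)$ as in Appendix \ref{app:point}, with $f^*=\Phi_x^*w^*$. The first-order condition is
\begin{equation}\label{eq:stat}
\E_p[\Phi_x(q(x)-e_y)]=-\mu w^* .
\end{equation}
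Let $\xi$ and $\zeta$ be the centered versions of $\Phi_xP_x(q(x)-e_y)$ and $\Phi_x(I-P_x)(q(x)-e_y)$. By \eqref{eq:stat},
\begin{equation}\label{eq:split}
\Phi_x(q(x)-e_y)+\mu w^*=\xi+\zeta .
\end{equation}
Put $A_x=\Phi_xP_x\Phi_x^*$, so that $0\preceq A_x\preceq I/(2\rho)$. We write $A_t,\xi_t,\zeta_t,\nu_t$ for the values at the $t$-th example. Define $u_1=0$ and
\begin{equation}\label{eq:u}
(1+\eta\mu)u_{t+1}=u_t-\eta(A_tu_t+\xi_t).
\end{equation}
Since $\|\xi\|\le8$ and $\eta A_t\preceq I$, we have $\|u_t\|\le8\eta n$ for $t\le n+1$. Also $\|w_t\|\le2\eta n$ by \eqref{eq:alg}.

\begin{lemma}\label{lem:noise}
For every fixed $v\in\HH$ and every $t$, we have $\mathbb P\big(|\ip v{u_t}|>\varepsilon\|v\|\big)\le2e^{-\varepsilon^2/(8\eta)}\le2e^{-12L}$.
\end{lemma}
\begin{proof}
Assume $\|v\|=1$ and $t\ge2$. Define $v_{t-1}=v$ and $v_{s-1}=(I-\eta A_s)v_s/(1+\eta\mu)$. Then $v_s$ depends only on examples with index larger than $s$, and
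\[
\ip v{u_t}=-\frac\eta{1+\eta\mu}\sum_{s<t}\ip{v_s}{\xi_s}.
\]
We have $\|v_{s-1}\|^2\le\|v_s\|^2-\eta\ip{v_s}{A_sv_s}$, and so $\sum_s\ip{v_s}{A_sv_s}\le1/\eta$.

Let $X_s=\ip{P_{x_s}\Phi_{x_s}^*v_s}{q(x_s)-e_{y_s}}$. Then $|X_s|\le4$ and $X_s^2\le2\ip{v_s}{A_sv_s}$, so $\sum_sX_s^2\le2/\eta$ on every sample. Moreover $\ip{v_s}{\xi_s}$ is $X_s$ minus its conditional mean given the later examples.

For $|\lambda|\le1/8$ we have $e^{\lambda X_s-\lambda^2X_s^2}\le1+\lambda X_s$. Integrating out the examples in the order $s=1,2,\dots$ gives
\[
\E\exp\Big(\lambda\sum_s\ip{v_s}{\xi_s}-\lambda^2\sum_sX_s^2\Big)\le1,\qquad\text{hence}\qquad \E\exp\Big(\lambda\sum_s\ip{v_s}{\xi_s}\Big)\le e^{2\lambda^2/\eta}.
\]
Markov's inequality with $\lambda=\pm\varepsilon/4$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We may assume $\mu<1/3$, since otherwise the bound is trivial. Then $\eta\mu\le1$, $n\ge3000$ and $L\ge1$.

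We use two standard facts about an adapted sequence $X_1,\dots,X_n$. Each inequality below holds with probability at least $1-e^{-L}$.
\begin{itemize}
\item[(F)] If the $X_t$ are martingale differences with $|X_t|\le b$ and conditional variances at most $s^2$, then $\max_m\sum_{t\le m}X_t\le s\sqrt{2nL}+bL$ \cite{freedman75}.
\item[(C)] If $0\le X_t\le b$ and the conditional means are $\bar X_t$, then $\sum X_t\le2\sum\bar X_t+2bL$. The same holds with $X_t$ and $\bar X_t$ exchanged. These are the multiplicative Chernoff bounds.
\end{itemize}

\paragraph{Step 1: a good event.}
Put
\[
\bar\nu=\E_p\nu,\qquad \alpha^2=\E_p\|a(x)\|_2^2,\qquad \bar a=\E_p\Phi_xa(x),\qquad \bar A=\E_pA_x,\qquad v=(\bar A+\mu I)^{-1}\bar a .
\]
Let $\chi_t(x)$ be the indicator of $\|\Phi_x^*u_t\|_\infty\le\varepsilon$. Consider the event that, for all $t\le n$,
\begin{equation}\label{eq:good}
\chi_t(x_t)=1,\quad \mathbb P_{x\sim p}(\chi_t(x)=0)\le n^{-2},\quad |\ip{w^*}{u_t}|\le\varepsilon\|w^*\|,\quad |\ip v{u_{n+1}}|\le\varepsilon\|v\|.
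\end{equation}
The input $x_t$ is independent of $u_t$. By Lemma \ref{lem:noise}, Markov's inequality and a union bound, \eqref{eq:good} fails with probability at most $2e^{-12L}(nK+n^3K+n+1)\le e^{-L}$. We apply (F) and (C) twice each below. The total failure probability is thus at most $5e^{-L}\le\delta$, and we work on the intersection of these five events.

\paragraph{Step 2: the nonlinear remainder.}
Let $D_t=w_t-w^*-u_t$. When $\chi_t(x)=1$, let $\Delta^t(x)$ and $\beta^t(x)$ be the quantities of Lemma \ref{lem:point} for $f=\Phi_x^*w_t$, $f^*=\Phi_x^*w^*$ and $\omega=\Phi_x^*u_t$. Otherwise put $\beta^t(x)=0$. Let
\[
\bar\beta^t=\E_{x\sim p}\,\beta^t(x),\qquad W=\|w^*\|^2+\eta n\varepsilon\bar\nu+1,\qquad V=4\sqrt W .
\]
We claim that
\begin{equation}\label{eq:energy}
\eta\mu\sum_{t\le n}\|D_t\|^2\le9W,\qquad \eta\sum_{t\le n}\bar\beta^t\le65W .
\end{equation}

By \eqref{eq:alg}, \eqref{eq:split} and \eqref{eq:u},
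\[
(1+\eta\mu)D_{t+1}=D_t-\eta\big(\Phi_{x_t}\Delta^t(x_t)+\zeta_t\big).
\]
The vector $(I-P)(q-e_y)$ has $\ell_1$ norm at most $\nu$ off $T$. It is constant on $T$ and its coordinates sum to zero, so its full $\ell_1$ norm is at most $2\nu$. Therefore
\[
\|\zeta\|\le8,\qquad \|\zeta\|^2\le16(\nu+\bar\nu),\qquad \E\|\zeta\|^2\le8\bar\nu .
\]
Square the recursion and use Lemma \ref{lem:point}(i) and (ii). Since $\eta\le\rho/8$ and $32\eta\le\varepsilon$, we get
\begin{equation}\label{eq:step}
(1+2\eta\mu)\|D_{t+1}\|^2+\frac\eta2\beta^t(x_t)\le\|D_t\|^2+5\eta\varepsilon(\nu_t+\bar\nu)-2\eta\ip{\zeta_t}{D_t}.
\end{equation}
Recall that $\eta L=\varepsilon^2/100$. By (C),
\[
5\eta\varepsilon\sum_{t\le n}(\nu_t+\bar\nu)\le5\eta\varepsilon(3n\bar\nu+4L)\le15\eta n\varepsilon\bar\nu+1 .
\]
By (F), for all $m\le n$,
\[
-2\eta\sum_{t\le m}\ip{\zeta_t}{D_t}\mathbf 1\{\|D_t\|\le V\}\le8\eta V\sqrt{n\bar\nu L}+16\eta VL\le V\sqrt{\varepsilon W}\le W .
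\]
We have $\|D_1\|=\|w^*\|\le V$. If $\|D_t\|\le V$ for all $t\le m$, then summing \eqref{eq:step} gives
\[
\|D_{m+1}\|^2+2\eta\mu\sum_{t=2}^{m+1}\|D_t\|^2+\frac\eta2\sum_{t\le m}\beta^t(x_t)\le16W=V^2 .
\]
By induction this holds for every $m\le n$. The first part of \eqref{eq:energy} follows, and so does $\eta\sum_t\beta^t(x_t)\le32W$.

When $\|D_t\|\le V$, Lemma \ref{lem:point}(ii) gives $\beta^t(x)\le4V+8\varepsilon\le5V$ for all $x$. Applying (C) to $\beta^t(x_t)\mathbf 1\{\|D_t\|\le V\}$ yields $\eta\sum_t\bar\beta^t\le64W+10\eta VL\le65W$. This proves \eqref{eq:energy}.

\paragraph{Step 3: the linear effect of the noise.}
We claim that
\begin{equation}\label{eq:linear}
\frac1n\sum_{t\le n}\ip{\bar a}{u_t}\le\gamma\alpha^2+\frac1{\eta n}.
\end{equation}
Since $a(x)=P_xa(x)$, the Cauchy--Schwarz inequality gives
\[
\ip v{\bar Av}+\mu\|v\|^2=\E_p\ip{P_x\Phi_x^*v}{a(x)}\le\alpha\ip v{\bar Av}^{1/2}.
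\]
Hence $\ip v{\bar Av}\le\alpha^2$ and $\|v\|\le\alpha/\sqrt\mu\le\alpha\sqrt{\eta n}$. Summing \eqref{eq:u} over $t$ and pairing with $v$ gives
\[
\sum_{t\le n}\ip{\bar a}{u_t}=-\sum_{t\le n}\ip v{(A_t-\bar A)u_t+\xi_t}-\frac{1+\eta\mu}\eta\ip v{u_{n+1}} .
\]
By \eqref{eq:good}, the last term is at most $2\varepsilon\|v\|/\eta$ in absolute value. For the sum, define
\[
Y_t(x,y)=\big\langle P_x\Phi_x^*v,\;P_x\big(\chi_t(x)\Phi_x^*u_t+q(x)-e_y\big)\big\rangle .
\]
The second vector has $\ell_2$ norm at most $2$ and $\ell_1$ norm at most $5$. So $\E_pY_t^2\le4\alpha^2$ and $|Y_t|\le5\|v\|$. On \eqref{eq:good},
\[
\ip v{(A_t-\bar A)u_t+\xi_t}=Y_t(x_t,y_t)-\E_pY_t-\E_p\big[(1-\chi_t(x))\ip v{A_xu_t}\big].
\]
The absolute values of the final terms sum to at most $n\cdot n^{-2}\cdot\|v\|\cdot8\eta n/(2\rho)\le\|v\|$. Applying (F) to $\E_pY_t-Y_t(x_t,y_t)$, we obtain
\[
\sum_{t\le n}\ip{\bar a}{u_t}\le\alpha\sqrt{8nL}+\Big(10L+1+\frac{2\varepsilon}\eta\Big)\|v\|\le3\varepsilon\alpha\sqrt{n/\eta}.
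\]
Since $9\varepsilon^2\le4\gamma$, the inequality of arithmetic and geometric means gives \eqref{eq:linear}.

\paragraph{Step 4: conclusion.}
Fix $w$ with $\CE_p(\h_w)\le\log k$, and choose $i<k$ with $F_i(\CE_p(\h_w))=F(\CE_p(\h_w))$. Let $R_t$ be the error probability of $x\mapsto g(\Phi_x^*w_t)$.

Apply Lemma \ref{lem:point}(iii) at each $(x,y)$ with $\chi_t(x)=1$. When $\chi_t(x)=0$, the same inequality holds with $\beta=0$ after adding $1+2\|w_t\|+2\|u_t\|\le n$ to its right side. Taking expectations and using \eqref{eq:good}, \eqref{eq:stat} and Lemma \ref{lem:entropy},
\begin{equation}\label{eq:Rt}
\tfrac12R_t\le-\mu\ip{w^*}{w_t}+\tfrac12\E_pF_i\big(H(q(x))\big)+\ip{\bar a}{u_t}+7\bar\beta^t-\gamma(\bar\nu+\alpha^2)+\tfrac1n .
\end{equation}
The Gibbs variational formula gives $-\log(\h_w(x))_y\ge\ip{q(x)-e_y}{\Phi_x^*w}+H(q(x))$. By \eqref{eq:stat}, it follows that $\E_pH(q(x))\le\CE_p(\h_w)+\mu\ip{w^*}w$. As $F_i$ is affine with slope in $[0,1]$,
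\[
\tfrac12\E_pF_i\big(H(q(x))\big)\le\tfrac12F(\CE_p(\h_w))+\tfrac\mu4\|w^*\|^2+\tfrac\mu4\|w\|^2 .
\]
Writing $w_t=w^*+u_t+D_t$ and using \eqref{eq:good} gives
\[
-\mu\ip{w^*}{w_t}\le-\tfrac{3\mu}4\|w^*\|^2+\mu+2\mu\|D_t\|^2 .
\]
Insert both estimates in \eqref{eq:Rt}, average over $t$, and apply \eqref{eq:energy} and \eqref{eq:linear}. Since $2\cdot9+7\cdot65+2=475$,
\[
\tfrac12R_p(\hh)\le\tfrac12F(\CE_p(\h_w))+\tfrac\mu4\|w\|^2+\mu-\tfrac\mu2\|w^*\|^2-\gamma\bar\nu+\frac{475\,W}{\eta n}.
\]
By \eqref{eq:constants}, the last term is at most $\frac\mu2\|w^*\|^2+\gamma\bar\nu+\frac\mu2$. Multiplying by $2$ gives the stated bound. None of the five events depends on $w$, so the theorem is proved. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We use $\frac12+\frac m5\le\sigma(m)\le\frac12+\frac m4$ for $0\le m\le1$. For a soft classifier put $\hat g(x)=2(\hh(x))_{+1}-1\in[-1,1]$. Its accuracy is $\frac12+\frac12\E_p[y\hat g(x)]$. Throughout, $x$ is uniform on $e_1,\dots,e_N$, and we average over uniformly random signs $\varsigma\in\{\pm1\}^N$.

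(a) Give $e_j$ the label $\varsigma_j$. For $w=m\varsigma$ we have $e^{-\CE_p(\h_w)}=\sigma(m)$. The learner sees at most $n$ of the signs, so its average accuracy is at most $\frac12+\frac n{2N}$. Whenever $m\le1$ and $m\varsigma$ is an admissible parameter, some $\varsigma$ therefore satisfies
\begin{equation}\label{eq:cube}
\E\,\mathcal E_p\ge\frac m5-\frac n{2N}.
\end{equation}
With $N=\lceil36n^2/B^2\rceil$ and $m=B/\sqrt N$, this is at least $B^2/(60n)$.

For (b) and (c), let $\mathbb P(y=1\mid x=e_j)=\sigma(m\varsigma_j)$. Flipping one sign changes the law of $S$ by at most $nm^2/(2N)$ in Kullback--Leibler divergence, and so by at most $\frac m2\sqrt{n/N}$ in total variation.

(b) Take $N=\lceil B\sqrt n\rceil$ and $m=B/\sqrt N\le1$. The model $w=m\varsigma$ is exact, and the total variation is at most $1/2$. On average over $\varsigma_j$, with probability at least $1/4$ the vector $\hh(e_j)$ gives mass at most $1/2$ to the label $\varsigma_j$. By Pinsker's inequality, the average excess cross-entropy is at least $\frac14\cdot2(m/5)^2\ge B/(100\sqrt n)$.

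(c) Take $N=\lfloor B^2\rfloor$ and $m=\frac25\sqrt{N/n}$. The total variation is at most $1/5$, so $\E[\varsigma_j\hat g(e_j)]\le1/5$. For the model $w=\varsigma$ the corresponding value is $\tanh\frac12\ge0.46$. The average excess error is at least $0.13\tanh(m/2)\ge B/(100\sqrt n)$.

(d) Take $N=100n^2$, with uniform labels independent of $x$. Every classifier has $\tCE_p=\log2$. With probability at least $0.99$ the training inputs are distinct. In that case $w=Bn^{-1/2}\sum_ty_tx_t$ has norm $B$, and $\log2-\CE_S(\h_w)=\log(2\sigma(B/\sqrt n))\ge B/(3\sqrt n)$. \qed

\subsection{Proof of Theorem \ref{thm:erm}}\label{app:erm}

\emph{Case 1: $\kappa\le n^{1/3}$.} Put $s_0=\min\{1,1/(8\kappa)\}\ge n^{-1/3}/8$ and $b=s_0/100$. With probability $\frac12-b$ let $(x,y)=(e_0/\sqrt2,+1)$. Otherwise let $(x,y)=((e_0+e_j)/\sqrt2,-1)$, where $j$ is uniform on $\{1,\dots,n^4\}$.

Let $n_\pm$ be the label counts. With probability $1-O(n^{-2})$, the observed indices $j$ are distinct and, by Hoeffding's inequality, $n_-\le(\frac12+2b)n$. On this event symmetry gives $\hat w_\kappa=\sqrt2\,(\hat me_0-\hat s\sum_{j\text{ observed}}e_j)$, where $(\hat m,\hat s)$ minimizes
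\[
n_+\log(1+e^{-m})+n_-\big[\log(1+e^{m-s})+\kappa s^2\big]+\kappa m^2 .
\]
For fixed $m$ the optimal $s$ solves $2\kappa s=\sigma(m-s)$. After minimizing over $s$, the objective is convex in $m$ with derivative $n_-\sigma(m-s)-n_+\sigma(-m)+2\kappa m$.

At $m=s_0/4$ we have $s\ge s_0$, because $2\kappa s_0\le\frac14\le\sigma(m-s_0)$. The derivative there is at most
\[
n\Big[\big(\tfrac12+2b\big)\big(\tfrac12-\tfrac{3s_0}{20}\big)-\big(\tfrac12-2b\big)\big(\tfrac12-\tfrac{s_0}{16}\big)\Big]+\frac{\kappa s_0}2\le-\frac{ns_0}{50}+\frac{\kappa s_0}2 ,
\]
which is negative for large $n$. Hence $\hat m>s_0/4$.

Outside a set of test inputs of probability at most $n^{-3}$, the fitted logit equals $\hat m$. The accuracy is therefore at most $\frac12-b\tanh(\hat m/2)+n^{-3}$. Comparing with $w=0$ gives $\E\,\mathcal E_p\ge s_0^2/1000-O(n^{-2})\ge c\,n^{-2/3}$.

\emph{Case 2: $\kappa>n^{1/3}$.} Let $m=n^{-1/3}/\sqrt{10}$, let $x=me_0$ always, and let $\mathbb P(y=1)=\sigma(m)$. By Pinsker's inequality, the model $w=e_0$ has $e^{-\CE_p(\h_w)}\ge\frac12+m^2/25$.

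The fitted logit $\hat m$ solves $\kappa\hat m/m^2=n_+-n\sigma(\hat m)$. Hence, for large $n$,
\[
\E|\hat m|\le\frac{m^2}\kappa\,\E\Big|n_+-\frac n2\Big|\le\frac1{10n}\Big(\frac{nm}4+\frac{\sqrt n}2\Big)\le\frac m{10}.
\]
The accuracy is $\frac12+\frac12\tanh(m/2)\tanh(\hat m/2)$, whose mean is at most $\frac12+m^2/80$. Thus $\E\,\mathcal E_p\ge m^2/40$. \qed

\subsection{Proof of Theorem \ref{thm:banach}}\label{app:banach}

Let $r'$ be the exponent conjugate to $r$. By the Hahn--Banach theorem it suffices to give examples in $\ell_r^N$ with $\|x\|_r\le1$ and $\|w\|_{r'}\le1/2$.

For $r<2$, use \eqref{eq:cube} with $N=\lceil(10n)^r\rceil$ and $m=\frac12N^{-1/r'}\ge5n/N$. The excess is at least $n/(2N)\ge c\,n^{1-r}$.

For $r>2$, put $s=\lfloor n^{1/2-1/r}/12\rfloor$, $N=36ns$ and $b=1/(2\sqrt n)$. Divide the coordinates into $s$ blocks of size $36n$. Independently for each block $i$, choose a uniform coordinate $J_i$ in it and a uniform sign $\varsigma_i$. Let $x=N^{-1/r}Z$, with $Z$ uniform on $\{\pm1\}^N$, and let
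\[
\E[y\mid x]=m(x):=b\sum_{i\le s}\varsigma_iZ_{J_i},\qquad |m(x)|\le bs\le\tfrac12 .
\]
The parameter $w=2bN^{1/r}\sum_i\varsigma_ie_{J_i}$ has logit $2m(x)$ and norm $\|w\|_{r'}=36^{1/r}sn^{1/r-1/2}\le\frac12$. Moreover
\[
\log2-\CE_p(\h_w)=\E[y\,m(x)-\log\cosh m(x)]\ge sb^2/2 ,
\]
so $e^{-\CE_p(\h_w)}\ge\frac12+sb^2/4$.

The average accuracy of a learner is $\frac12+\frac b2\sum_i\E[\varsigma_iZ_{J_i}\hat g(x)]$. Fix $i$ and condition on the choices made in the other blocks. Let $m_0$ be $m$ with its $i$-th term deleted, and let $\E_0$ refer to the corresponding law of $S$. Let $\mathcal L_{j,\varsigma}$ be the likelihood ratio of $S$ under $(J_i,\varsigma_i)=(j,\varsigma)$ with respect to that law. Then
\[
\E_0[\mathcal L_{j,\varsigma}\mathcal L_{j,\varsigma'}]=(1+\varsigma\varsigma'\omega)^n,\qquad \omega=b^2\,\E\frac1{1-m_0(x)^2}\le\frac1{3n}.
\]
Thus $\E_0(\mathcal L_{j,+}-\mathcal L_{j,-})^2\le2(e^{1/3}-\frac23)\le\frac32$. The coordinates of the test point $Z$ are orthonormal and $|\hat g|\le1$. By the Cauchy--Schwarz inequality,
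\[
\E[\varsigma_iZ_{J_i}\hat g(x)]=\frac1{72n}\,\E_0\E_Z\Big[\hat g(x)\sum_{j\text{ in block }i}Z_j(\mathcal L_{j,+}-\mathcal L_{j,-})\Big]\le\frac{\sqrt{54n}}{72n}\le\frac b4 .
\]
The average accuracy is therefore at most $\frac12+sb^2/8$. For large $n$ the excess is at least $sb^2/8=s/(32n)\ge c\,n^{-1/2-1/r}$.

Finally, the Maurey--Pisier theorem \cite{maurey76} states that an infinite-dimensional Banach space contains almost isometric copies of $\ell_r^N$ for all $N$, both when $r$ is the supremum of its types and when $r$ is the infimum of its cotypes. If either number differs from $2$, the bounds above exclude the rate $n^{-1+o(1)}$. \qed

\end{document}
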